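# Tight lower bounds for high-dimensional convex optimization with exact greedy gradient compression

Claude

*Autonomous unpublished manuscript*

***Abstract*— Keeping only the $K$ largest of the $n$ entries of a gradient is a standard way to reduce communication. On smooth convex problems, gradient descent with this compression reaches accuracy $LR^2/M$ in $\mathcal{O}(Mn/K)$ iterations, where $L$ is the smoothness constant and $R$ bounds the diameter of the initial sublevel set. This paper shows that no method which sees only these entries does better, up to an absolute constant, provided that $n\ge W\max\{K,W\}$ with $W=M^{\mathcal{O}(\log\log M)}$. The method may be randomized and query arbitrary points. The entries are selected exactly and delivered as exact real numbers. In this regime, greedy selection is slower by a factor of order $\sqrt M$ than sending the coordinates in a fixed order. We obtain a matching bound for finding small gradients, and a corresponding result for the dynamic gradient quantizer when its norm is sent with finite precision. Strongly convex problems are not covered.**

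## I. INTRODUCTION

When gradients must be sent over a network, the cost of an optimization method depends on both the number and the size of its messages. Greedy compression shortens the messages by transmitting only the largest gradient entries. Khirirat, Johansson and Alistarh [1] analyzed gradient descent under two such schemes: the $K$-greedy quantizer, which for $K=1$ is the Gauss–Southwell rule [2], and the dynamic quantizer of [3]. On convex problems their iteration counts grow as $1/\varepsilon$, while exact gradients permit $1/\sqrt{\varepsilon}$ [4]. It is natural to ask if momentum, or any other use of the same messages, can close this gap.

Known accelerated methods use additional information. Semi-greedy coordinate methods also read a randomly chosen partial derivative [5], [6]. The fully greedy method of [5] performs well in experiments, but its accelerated rate rests on an extra technical condition. Other methods let the sender store the discarded entries and transmit them later [7], [8].

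Existing lower bounds do not settle the question. Those in [7], [9] concern zero-respecting methods and the worst compressor in a class. For convex functions they grow as $1/\sqrt\varepsilon$. Vasin and Gasnikov [10] prove that a suitably designed relative gradient error slows down linear-span methods, with an exponent strictly between $1/2$ and $1$. Greedy compression leaves no freedom to design the error. Moreover, a method can expose a hidden entry by lowering the larger ones very slightly, and a single exact entry can carry an unlimited number of bits.

In this paper, we show that in high dimension the convex guarantees of [1] for both greedy schemes are optimal up to absolute constants. For the $K$-greedy quantizer, we make no assumption on numerical precision. For the dynamic quantizer, the norm is sent with at most $n^{1/4}$ bits.

The proof borrows three standard ideas: revealing a random instance in stages [11], saturating the input to handle unbounded queries [12], and conditioning a Gaussian vector on adaptive linear measurements [13]. The new ingredient is a tree of coupled coordinate blocks, whose coupling strengths are roughly squared from one level to the next.

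### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\partial_j$ for the $j$th partial derivative, and $r_+=\max\{r,0\}$. The symbol $\operatorname{avg}$ denotes an arithmetic mean, and $\log$ is the logarithm to base two.

## II. PROBLEM FORMULATION

A master wants to minimize $f:\mathbb{R}^n\to\mathbb{R}$. We let $\mathcal{F}(L,R)$ be the class of functions that satisfy the following two assumptions.

*Assumption 1:* The function $f$ is convex and $\nabla f$ is $L$-Lipschitz continuous.

*Assumption 2:* The set $\{x: f(x)\le f(0)\}$ has diameter at most $R$.

Let $f^\star=\min f$ and $\varepsilon_0=f(0)-f^\star$. For an accuracy parameter $M$, we consider the two targets

$$f(x)-f^\star\le LR^2/M, \tag{1}$$

$$\|\nabla f(x)\|^2\le L\varepsilon_0/M. \tag{2}$$

The master learns about $f$ through a quantizer $Q$.

*Definition 1:* A *$Q$-method* generates points $x_0,x_1,\ldots\in\mathbb{R}^n$, where $x_k$ is a Borel function of a random seed and of

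$$Q(\nabla f(x_0)),\ldots,Q(\nabla f(x_{k-1})).$$

A method with *$D$ bits of advice* also receives, at the start, a string of $D$ bits that may depend arbitrarily on $f$ and on the seed.

There is no limit on memory or computation, and the output of the method counts as its last point. Error feedback at the sender is outside this model, since it applies $Q$ to vectors other than the current gradient.

## III. GRADIENT COMPRESSION

Throughout, the entries of a vector are ranked by magnitude, with ties broken by index.

### A. Sparsification

*Definition 2:* The *$K$-greedy quantizer* $Q_G^K$ keeps the $K$ highest-ranked entries of its argument and sets the others to zero.

By [1, Theorem 5], the iteration $x_{k+1}=x_k-Q_G^K(\nabla f(x_k))/L$ with $x_0=0$ satisfies

$$f(x_k)-f^\star\le\frac{2nLR^2}{Kk},\qquad \min_{l<k}\|\nabla f(x_l)\|^2\le\frac{2nL\varepsilon_0}{Kk}. \tag{3}$$

That theorem needs the iterates to stay within distance $R$ of a minimizer. Assumption 2 ensures this, because the iteration never increases $f$.

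### B. Combined quantization and sparsification

*Definition 3:* Let $I(g)$ be the shortest initial segment of the ranking such that $\sum_{j\in I(g)}|g_j|\ge\|g\|$. The *dynamic quantizer* $Q_D$ has entries $\|g\|\operatorname{sgn}(g_j)$ on $I(g)$ and zeros elsewhere. We write $Q_D^b$ for any version in which the transmitted norm is rounded to one of $2^b$ fixed values.

We have $|I(g)|\le K$ for $K=\lceil\sqrt n\rceil$; cf. [3, Lemma F.1]. Indeed, if the entries are sorted, then

$$\Big(\sum_{j\le K}|g_j|\Big)^2\ge\sum_{j\le K}g_j^2+(K^2-K)g_K^2\ge\|g\|^2.$$

By [1, Theorems 3 and 4], gradient descent with $Q_D$ satisfies (3) with $\lceil\sqrt n\rceil$ in place of $n/K$. That analysis charges $b$ bits for the norm and neglects its rounding.

## IV. COMPLEXITY ANALYSIS

Our main result is a converse to (3).

**Theorem 1:** There are absolute constants $c_0\in(0,1]$, $C_0\ge1$ and $M_0\ge4$ with the following property. Let $M\ge M_0$ and $W=M^{C_0\log\log M}$. Suppose that the integers $K\ge1$ and $D\ge0$ satisfy

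$$n\ge W\max\{K,D,W\}. \tag{4}$$

Then, for all $L,R>0$ and every $Q_G^K$-method with $D$ bits of advice, there is an $f\in\mathcal{F}(L,R)$ such that, with probability at least $1-e^{-\sqrt n}$, no point $x_k$ with $k\le c_0Mn/K$ satisfies (1) or (2).

*Proof:* Given in Appendix II. ∎

The constants in our proof are far from practical, so the result is a statement about orders of growth. Together with (3), it determines the complexity.

**Corollary 1:** Let $M\ge M_0$ and $n\ge W\max\{K,W\}$. The optimal worst-case number of iterations for a $Q_G^K$-method to reach (1) on $\mathcal{F}(L,R)$ with probability at least $1/2$ is $\Theta(Mn/K)$. The same holds for (2).

With the encoding of [1], each message has $K(\log n+b)$ bits. The total of $\mathcal{O}(n(\log n+b)M)$ bits in [1, Table I] therefore cannot be improved by changing the method. That bound was derived for non-convex functions, and it is already tight on convex ones.

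The allowance for advice lets us treat the dynamic quantizer as well.

**Corollary 2:** Let $M\ge M_0$, $n\ge W^8$ and $b\le n^{1/4}$. For all $L,R>0$ and every $Q_D^b$-method, there is an $f\in\mathcal{F}(L,R)$ such that, with probability at least $1-e^{-\sqrt n}$, no point $x_k$ with $k\le c_0M\sqrt n/2$ satisfies (1) or (2).

*Proof:* Take $K=\lceil\sqrt n\rceil\le2\sqrt n$. The vector $Q_D^b(g)$ is determined by $Q_G^K(g)$, the rounded norm and $|I(g)|$. Supply the last two items for all iterations as advice. This takes

$$D\le\tfrac12M\sqrt n\,\big(b+\lceil\log(n+1)\rceil\big)\le Wn^{3/4}$$

bits. Hence (4) holds and Theorem 1 applies. ∎

The obstruction comes from the selection rule. If the gradient is instead sent in $\lceil n/K\rceil$ fixed blocks, then Nesterov's method [4] reaches (1) with $\mathcal{O}(\sqrt M\,n/K)$ messages of $K$ entries each. Table I collects these bounds.

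| Transmitted information | Upper bound | Lower bound for all methods |
|---|---|---|
| $K$-greedy quantizer | $\lceil 2Mn/K\rceil$ [1] | $c_0Mn/K$ |
| Dynamic quantizer | $\mathcal{O}(M\sqrt n)$ [1] | $c_0M\sqrt n/2$ |
| $K$ entries in fixed order | $\mathcal{O}(\sqrt M\,n/K)$ [4] | not studied here |

TABLE I. Messages needed to reach (1), under the conditions of Corollaries 1 and 2.

Theorem 1 also applies to the fully greedy accelerated method of [5], run with all coordinate constants equal to $L$. That method therefore cannot satisfy the guarantee $\mathcal{O}(n^2LR^2/k^2)$ of its randomized and semi-greedy counterparts.

## V. HARD INSTANCES

We arrange blocks of coordinates in a tree. Each block other than the root has a random descent direction, and the slopes decrease slightly from left to right. The blocks are therefore discovered in order.

To see past a leaf, a method must move that block far along its descent direction. This creates large gradient entries in the parent block. The method must then either learn a random vector of the parent's size, or move the parent too and face the same choice one level higher. At the root, only learning is possible.

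Each coupling also reacts on the child and reduces its slope, which could expose the next leaf too early. The couplings weaken doubly exponentially with depth. After $\mathcal{O}(\log\log M)$ levels, the reaction is smaller than the difference between consecutive slopes.

### A. Parameters

Let $m\ge2$ be a power of two, and set

$$\eta=2^{-460},\quad A=2^{18}\eta^{-2},\quad \rho=2^{16}\eta^{-3}m,\quad d=5+\lceil2\log\log m\rceil.$$

Take an ordered tree of depth $d$ in which each node of depth $i-1$ has $m_i=2^{i-1}m$ children. There are $N_i=m_1\cdots m_i$ nodes of depth $i$. The tree has $N=N_d$ leaves and at most $2N$ nodes.

Each node $v$ of depth $i$ owns its own block $B_v$ of $n_i=As_i$ coordinates. The block is divided into $s_i=s_0/(2^iN_i)$ *cells* of size $A$. Here $s_0$ is a multiple of $2^{d+6}N$ with $n/4\le As_0\le n/2$. The blocks use fewer than $n$ coordinates, and

$$n_{i-1}/n_i=2^im,\qquad s_{i-1}=ms_0/N_i. \tag{5}$$

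In each cell, fix signs $\tau_j=1$ on half of the coordinates and $\tau_j=-1$ on the other half.

The coupling strengths are

$$\sigma_0=1/\eta,\qquad \sigma_i=2^{i-4}\eta^2\sigma_{i-1}^2=2^{-i}\eta^{-1}(\eta/4)^{2^i-1}. \tag{6}$$

Thus $\sigma_i\le1/8$ for $i\ge1$. Since $2^{d/2}\ge\max\{d,5\log m\}$, we have $\log N=d\log m+d(d-1)/2\le2^d$, and so

$$\sigma_d\le2^{-2^d}\le1/N. \tag{7}$$

We write $s_v,n_v,\sigma_v$ for the values at the depth of $v$.

Number the leaves $1,\ldots,N$ from left to right, and let $\omega_t=1-t/(2N)$. If $v$ is not the root and its first leaf is $t$, set $w_j=\omega_t\in[1/2,1)$ for $j\in B_v$. For all other coordinates, set $w_j=0$.

Each non-root node $c$, with parent $v$, has two *secrets*:

- uniform random signs $\xi_j$ for $j\in B_c$;
- a vector $u_c$, uniform on $[0,1]^{s_v}$ and indexed by the cells of $v$.

All secrets are independent. On the remaining coordinates, $\xi_j=1$.

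### B. The loss function

We need four scalar functions. The first is the ramp

$$\psi(r)=\max_{0\le\nu\le1}\{\nu r-\nu^2/2\},\qquad \psi'(r)=\min\{r_+,1\}.$$

The second is the odd function $\operatorname{sat}$ with derivative $\psi'(3-|r|/\rho)$. It is the identity on $[-2\rho,2\rho]$ and is bounded by $3\rho$. The other two are

$$h_w(r)=\min_{|r'|\le\rho}\{-wr'+(r-r')^2/2\},$$

$$\Phi_u(r)=2(1-u)\psi(r+1)+2u\psi(r)-r.$$

For a point $\tilde z$ in the cube $\mathcal{Z}=[-3\rho,3\rho]^n$, a node $v$ and a cell $C$ of $v$, define

$$p_v=\frac{32}{\rho}\operatorname*{avg}_{j\in B_v}\tilde z_j,\qquad q_v=\psi(p_v-3),\qquad y_C=\frac1{\sigma_v}\operatorname*{avg}_{j\in C}\tau_j\tilde z_j.$$

For an internal node $v$, let $C$ range over its cells and $c,c'$ over its children, ordered from left to right. Put

$$\zeta_c=\operatorname*{avg}_C\ 2u_{c,C}\big(\psi(y_C+1)-\psi(y_C)\big),$$

$$a_c=p_c-5-\zeta_c-64\sum_{c'>c}q_{c'},$$

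$$P_v=\operatorname*{avg}_C\Phi_0(y_C)+64\sum_cq_c+\sum_c\psi(a_c).$$

Note that $\zeta_c\in[0,2]$ is linear in $u_c$, and that $u_c$ appears nowhere else. This is what will limit the information in an exact gradient entry.

Set $\Psi_v=\sigma_0^2n_0P_v$ for the root, and

$$\Psi_v=\sigma_v^2n_v\,\psi\Big(P_v+\frac{\eta\rho}{32\sigma_v}(p_v-2)\Big) \tag{8}$$

for the other internal nodes. With $\Psi=\sum_v\Psi_v$, the loss function is

$$f(x)=\sum_{j=1}^nh_{w_j}(z_j)+\Psi(\tilde z),\qquad z_j=\xi_jx_j,\quad \tilde z_j=\operatorname{sat}(z_j). \tag{9}$$

**Lemma 1:** For every value of the secrets, $f\in\mathcal{F}(L_0,4\rho\sqrt n)$ with an absolute constant $L_0$, and $\varepsilon_0\le2\rho n$. If $p_v\le1$ at $x$ for the rightmost $m/2$ nodes of depth one, then

$$f(x)-f^\star\ge2^{-12}\rho n,\qquad \|\nabla f(x)\|^2\ge2^{-12}n. \tag{10}$$

*Proof:* Given in Appendix I. ∎

## VI. CONCLUSIONS

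We have shown that, in high dimension, plain gradient descent makes optimal use of greedily sparsified gradients of smooth convex functions, up to a constant factor. Randomization, memory at the master and exact arithmetic do not change the order of the complexity. Acceleration in this regime requires information beyond the largest gradient entries, such as that provided by error feedback or non-greedy coordinates.

Three questions remain open. Our instances are not strongly convex, and the usual reduction by regularization is unavailable because a regularizer changes which entries are selected. We also do not know if $W$ can be made polynomial in $M$, or if Corollary 2 holds when the norm is sent exactly.

## APPENDIX I
## PROPERTIES OF THE HARD INSTANCES

Derivatives of $f$ are taken with respect to $z$, which only changes signs of gradient entries. Derivatives of $\Psi$ are taken with respect to $\tilde z$. Thus

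$$\partial_jf=h_{w_j}'(z_j)+\operatorname{sat}'(z_j)\,\partial_j\Psi. \tag{11}$$

### Elementary facts

The following hold for $w,u\in[0,1]$.

**(F1)** The derivative $h_w'(r)$ equals $r$ minus the projection of $r+w$ onto $[-\rho,\rho]$. Hence $h_w'(r)\le-w$ for $r\le\rho-1$. The derivatives $h_w'$ and $h_0'$ agree for $|r|\ge\rho+w$, and both have magnitude at most $w$ elsewhere.

**(F2)** The function $\Phi_u$ is convex, with $\Phi_u'(r)=-1$ for $r\le-1$ and $\Phi_u'(r)=1$ for $r\ge1$. Also, $0\le\Phi_0(r)\le|r|+2$.

**(F3)** For fixed $r$, the set $\{u\in[0,1]:|\Phi_u'(r)|\le2\eta\}$ is contained in an interval of length $8\eta$. Indeed, $\Phi_u'(r)$ is affine in $u$. It equals $-1$ at $u=1$ if $r\le0$, and $1$ at $u=0$ if $r\ge0$. If the set is nonempty, the slope in $u$ therefore has magnitude at least $1/2$.

**(F4)** If numbers in $[-3\rho,3\rho]$ have mean at most $\rho/4$, then at least $1/16$ of them are at most $\rho/2$. Otherwise their mean would exceed $-3\rho/16+15\rho/32>\rho/4$.

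### Gradient of $\Psi$

On $\mathcal{Z}$ we have $|p_c|\le96$. If $a_c\ge0$, then $p_c\ge5$ and $q_c\ge3/2$. Every sibling $c'<c$ then has $a_{c'}\le96-5-96<0$. Consequently,

$$\text{the closed sets }\{a_c\ge0\}\text{ are disjoint for siblings }c. \tag{12}$$

For a cell $C$ of an internal node, define

$$\bar u_C=\sum_c\psi'(a_c)u_{c,C}\in[0,1],\qquad \theta_C=\Phi_{\bar u_C}'(y_C)\in[-1,1].$$

For $j\in C\subset B_v$, the chain rule gives

$$\partial_j\Psi=\begin{cases}\sigma_0\tau_j\theta_C & \text{if $v$ is the root},\\ \ell_v&\text{if $v$ is a leaf},\\ \lambda_v\sigma_v(\tau_j\theta_C+\eta)+\ell_v&\text{otherwise}.\end{cases} \tag{13}$$

Here $\lambda_v\in[0,1]$ is the derivative of the outer ramp in (8), and $\ell_v$ is the contribution from the parent's term. We claim that

$$0\le\ell_v\le\eta\sigma_v,\qquad \ell_v=0\ \text{ if }p_v\le3,\qquad \lambda_v=1\ \text{ if }p_v\ge3. \tag{14}$$

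The last statement follows from $P_v\ge0$ and $\eta\rho\ge32\sigma_v$. For the first two, the derivative of the parent's $P$ with respect to $p_v$ is

$$64\psi'(p_v-3)\Big(1-\sum_{c<v}\psi'(a_c)\Big)+\psi'(a_v)\in[0,65],$$

and it vanishes if $p_v\le3$. If $v$ has depth $i$, then (5) and (6) give

$$\ell_v\le\sigma_{i-1}^2n_{i-1}\frac{65\cdot32}{\rho n_i}\le2^{i-4}\eta^3\sigma_{i-1}^2=\eta\sigma_i.$$

In particular, $|\partial_j\Psi|\le\sigma_0$ for all $j$, and $|\partial_j\Psi|\le1/4$ outside the root block.

### Proof of Lemma 1

*Convexity.* By (12), $\sum_c\psi(a_c)$ is the maximum of $\sum_c(\nu_ca_c-\nu_c^2/2)$ over $\nu\ge0$ with $\sum_c\nu_c\le1$. Hence $P_v$ is a maximum of functions of the form

$$\operatorname*{avg}_C\Phi_{\sum_c\nu_cu_{c,C}}(y_C)+64\sum_c\Big(1-\sum_{c'<c}\nu_{c'}\Big)q_c+\text{affine},$$

all of which are convex. Since $\psi$ is convex and nondecreasing, $\Psi$ is convex on $\mathcal{Z}$.

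Thus $\Psi$ is the supremum of its tangent planes, whose coefficients $\beta_j$ satisfy $|\beta_j|\le\sigma_0\le\rho$. Each function $h_w+\beta_j\operatorname{sat}$ is convex: $\operatorname{sat}$ is linear on $[-2\rho,2\rho]$, while outside this interval $h_w''=1$ and $\operatorname{sat}'$ is $1/\rho$-Lipschitz. So $f$ is a supremum of convex functions.

*Smoothness.* Fix an internal node $v$ of depth $i$, and let $E=\sigma_v^2n_v$. Call a function $g$ on $\mathcal{Z}$ *regular* if both $\sup\|\nabla g\|^2$ and the Lipschitz constant of $\nabla g$ are $\mathcal{O}(1/E)$, with absolute constants. Regularity is preserved by fixed linear combinations and by composition with $\psi$.

The vectors $\nabla y_C$ are orthogonal, with squared norm $s_v/E$. Therefore $\operatorname{avg}_C\Phi_0(y_C)$ and $\zeta_c$ are regular. The vectors $\nabla p_c$ of the children are also orthogonal, and

$$E\sum_c\|\nabla p_c\|^2=2^{11}(2^i\sigma_im/\rho)^2\le1.$$

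So each $p_c$, and every partial sum of the $q_c$, is regular. It follows that each $\psi(a_c)$ is regular. Their sum is regular too, because by (12) at most one term is nonzero near any point. The affine term inside (8) has squared gradient norm $\eta^2/E$.

Hence $\nabla\Psi_v$ is $\mathcal{O}(1)$-Lipschitz. Each coordinate appears in at most two terms $\Psi_v$, so the same holds for $\nabla\Psi$. By (11) and $|\partial_j\Psi|\le\rho$, it also holds for $\nabla f$.

*Sublevel set.* At $x=0$ all terms (8) vanish, and the root term is $\sigma_0^2n_0\le\rho n$. Since $h_w(0)\le0$, we get $f(0)\le\rho n$. On the other hand, $\Psi\ge0$ gives

$$f(x)\ge-\rho n+\tfrac12\sum_j(|x_j|-\rho)_+^2.$$

Thus $\varepsilon_0\le2\rho n$, and $f(x)\le f(0)$ implies $\|x\|\le\rho\sqrt n+2\sqrt{\rho n}\le2\rho\sqrt n$.

*Suboptimality.* The rightmost $m/2$ blocks of depth one contain $n_0/4\ge n/16$ coordinates. By (F4), at least $n/256$ of them have $z_j\le\rho/2$. By (F1) and (11), these coordinates satisfy $\partial_jf\le-1/4$ at every point with $z_j\le\rho-1$. This gives the gradient bound in (10). Increasing each of them by $\rho/4$ lowers $f$ by at least $2^{-12}\rho n$, which gives the other bound. ∎

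## APPENDIX II
## PROOFS OF MAIN RESULTS

Throughout this appendix we assume $K\le s_d/128$. This is verified in the proof of Theorem 1.

At *stage* $t\le N/2$, a node is *known* if its first leaf is at most $t$, and *pending* otherwise. Define $f^t$ from (9) by three changes:

- set $w_j=0$ on pending blocks;
- delete $\Psi_v$ for pending $v$;
- restrict all sums over children to known children.

Since $h_0$ is even, $f^t$ depends only on the secrets of known nodes. Formulas (11)–(14) hold for $f^t$ on known blocks, with the same proofs.

An entry of $\nabla f^t(x)$ is *large* if its magnitude exceeds $\omega_{t+1}$. The point $x$ is *covered* at stage $t$ if there are at least $K$ large entries. A non-root node $v$ is *idle* at $x$ if

$$p_v\le1\qquad\text{and}\qquad \operatorname*{avg}_{C\subset B_v}|y_C|\le\frac{\eta\rho}{64\sigma_v}.$$

### Lemma 2

The first lemma shows that pending nodes stay hidden.

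**Lemma 2:**

(a) For fixed $x$, a non-root node $v$ fails to be idle with probability at most $2e^{-s_v/A}$ over its signs.

(b) If $x$ is covered at stage $t$ and all pending nodes are idle at $x$, then $Q_G^K(\nabla f(x))=Q_G^K(\nabla f^t(x))$.

*Proof:* (a) The variables $\tilde z_j=\xi_j\operatorname{sat}(x_j)$ are independent and centered. Hoeffding's inequality gives

$$\Pr(p_v>1)\le\exp\big(-n_v/(2\cdot96^2)\big)\le e^{-s_v/A}.$$

The variables $\sigma_v|y_C|/(3\rho)\in[0,1]$ are independent, with means at most $A^{-1/2}=\eta/512$. Their average exceeds $\eta/256$ with probability at most $e^{-2s_v/A}$. If neither event occurs, then $v$ is idle.

(b) For pending $c$, both $q_c$ and $\psi(a_c)$ vanish near $x$. The children of a pending internal node $v$ are also pending. By (F2), the argument of the ramp in (8) is then at most

$$\frac{\eta\rho}{64\sigma_v}+2-\frac{\eta\rho}{32\sigma_v}<0.$$

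Near $x$, the functions $f$ and $f^t$ therefore differ only in having $h_{w_j}$ or $h_0$ on pending blocks. There $w_j\le\omega_{t+1}$. By (F1), the two gradients agree in every entry where either has magnitude above $\omega_{t+1}$. There are at least $K$ such entries. ∎

### Lemma 3

Let $c$ have parent $v$. We say that $x$ *solves* $c$ if at least $s_v/32$ cells $C$ of $v$ satisfy

$$|\Phi_{u_{c,C}}'(y_C)|\le2\eta.$$

The next lemma shows that a stage can only be passed by solving a node.

**Lemma 3:** If $x$ is not covered at stage $t$, then $x$ solves a non-root node on the path from the root to leaf $t$.

*Proof:* Suppose that leaf $t$ has $p<8$. By (F4), at least $n_d/16\ge K$ of its coordinates have $z_j\le\rho/2$. By (F1), (7), (13) and (14), each of them satisfies

$$\partial_jf^t\le-\omega_t+\eta\sigma_d<-\omega_{t+1}.$$

Then $x$ would be covered. So the leaf has $p\ge8$.

Let $c$ be the non-root node on the path that is closest to the root among those with $p_c\ge8$, and let $v$ be its parent. Since $c$ is the last known child of $v$, we have $a_c=p_c-5-\zeta_c\ge1$ in $f^t$. By (12), $\theta_C=\Phi'_{u_{c,C}}(y_C)$ for all cells of $v$.

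Call a cell of $v$ *open* if $v$ is the root, or if the mean of $\tilde z$ over the cell is at most $\rho/2$. Either $v$ is the root or $p_v<8$, so (F4) gives at least $s_v/16$ open cells. We show that every open cell with $|\theta_C|>2\eta$ contains a large entry. Write $\delta=\operatorname{sgn}\theta_C$, and note that $\delta y_C\ge-1$ by (F2).

*Case 1: $v$ is not the root.* Consider the half of $C$ on which $\tau_j=-\delta$. There, (13) and (14) give

$$\partial_j\Psi\le-\lambda_v\eta\sigma_v+\ell_v\le0.$$

The mean of $\tilde z$ over this half is the cell mean minus $\delta\sigma_vy_C$, which is at most $\rho/2+\sigma_v\le\rho-1$. Some $j$ in this half therefore has $z_j\le\rho-1$. By (F1) and (11), $\partial_jf^t\le-w_j\le-\omega_t$, so this entry is large.

*Case 2: $v$ is the root.* The mean of $\delta\tau_j\tilde z_j$ over $C$ is at least $-\sigma_0\ge-\rho$. Choose $j\in C$ with $\delta\tau_jz_j\ge-\rho$. Then

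$$\delta\tau_j\,\partial_jf^t=(\delta\tau_jz_j-\rho)_++\operatorname{sat}'(z_j)\,\sigma_0|\theta_C|.$$

If $|z_j|\le2\rho$, the second term exceeds $2$. Otherwise the first term exceeds $\rho$. Again the entry is large.

There are fewer than $K$ large entries. Hence at least $s_v/16-K\ge s_v/32$ cells have $|\theta_C|\le2\eta$. ∎

### Lemma 4

Fix the seed, an advice string and a horizon $T$. We define a *simulated run* of the method, starting at stage $t=1$. Each point $x_k$, for $k=0,\ldots,T$, is *tested* as follows.

- If $x_k$ is not covered at the current stage, increase $t$ by one and test $x_k$ again. The run *overflows* and stops if $t$ would exceed $N/2$.
- If $x_k$ is covered and $k<T$, give the method the *answer* $Q_G^K(\nabla f^t(x_k))$. If $x_T$ is covered, stop.

The *period* of a non-root node $c$ consists of the stages whose leaves belong to the subtree of $c$. With $v$ the parent of $c$, let

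$$k_c=\lfloor s_v/(128K)\rfloor.$$

We say that $c$ is *solved early* if it is solved by a point that is tested during its period, after at most $k_c$ answers in that period.

**Lemma 4:** The probability that $c$ is solved early is at most $e^{-s_v}$.

*Proof:* Condition on all secrets except $u=u_c$, and write $s=s_v$. The run before the period of $c$ does not depend on $u$. Let $x^{(l)}$ be the current point after $l$ answers in the period, if that point is reached.

*Step 1: reduction to linear measurements.* The function $f^t$ involves $u$ only through $\zeta_c$. By the chain rule, an entry of $\nabla f^t(x)$ outside $B_v$ depends on $u$ only through the number $\zeta_c(x)$. An entry in a cell $C$ of $v$ depends on $u$ only through $\zeta_c(x)$ and $u_C$. The linear functional $u\mapsto\zeta_c(x)$ is determined by $x$ and the conditioned secrets, and is the same at every stage.

For a set $S$ of at most $k_cK$ cells of $v$, define a *restricted run*. It follows the same rules, except that during the period of $c$ the gradient entries in cells of $v$ outside $S$ are replaced by zero. Its points $x_S^{(0)},\ldots,x_S^{(k_c)}$ can be computed from $(u_C)_{C\in S}$ and at most $k_c$ values of $\zeta_c$. For fixed $S$, these are at most

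$$k_c(K+1)\le s/64$$

adaptively chosen linear measurements of $u$.

Now let $S$ be the set of cells of $v$ that occur in the first $k_c$ answers of the period in the simulated run. Deleting other entries leaves an uncovered point uncovered. It also leaves each of these answers, and its $K$ large entries, unchanged. By induction, $x_S^{(l)}=x^{(l)}$ whenever $l\le k_c$ and $x^{(l)}$ is reached.

If $c$ is solved early, (F3) therefore gives a set $S$, an index $l\le k_c$ and a set $J$ of $s/32$ cells such that

$$|u_C-\alpha_C|\le4\eta\qquad\text{for all }C\in J, \tag{15}$$

where the centers $\alpha_C$ are determined by $x_S^{(l)}$. There are at most $8^s$ triples $(S,l,J)$. The order in which cells appear does not have to be specified, which is why no logarithmic factor is lost.

*Step 2: a fixed triple.* The restricted run is defined for every $u\in\mathbb{R}^s$. Suppose first that $u$ is standard Gaussian, and let $V$ be the span of the measurement vectors. Conditionally on the measurements, the projection of $u$ onto $V^\perp$ is standard Gaussian on $V^\perp$. This follows by induction on the number of measurements, from the independence of orthogonal Gaussian components.

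The vectors in $V^\perp$ that are supported on $J$ contain a subspace of dimension $r=s/64$. Under (15), the projection of $u$ onto this subspace lies in a ball of radius $4\eta\sqrt{2r}$ whose center is determined by the measurements. The unit ball in $\mathbb{R}^r$ has volume at most $(2\pi e/r)^{r/2}$, and the Gaussian density is at most $(2\pi)^{-r/2}$. So (15) has Gaussian probability at most

$$(32e\eta^2)^{r/2}\le(10\eta)^{s/64}.$$

The uniform density on $[0,1]^s$ is at most $(2\pi e)^{s/2}\le5^s$ times the Gaussian density. Summing over all triples, the probability that $c$ is solved early is at most

$$40^s(10\eta)^{s/64}\le(40/128)^s\le e^{-s}.\qquad∎$$

### Proof of Theorem 1

*Parameters.* Let $m$ be the largest power of two such that $2^{17}L_0\rho\le M$. For $M_0$ large enough, $m\ge2$ and $m=\Theta(M)$. Since $\log N=\mathcal{O}(\log M\log\log M)$, we can choose $C_0$ so that $W\ge2^{d+6}A^2N$. By (4), a suitable $s_0$ exists.

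Put $Z=n/W$. Then $Z\ge\max\{K,D,\sqrt n\}$ and

$$s_d\ge\frac{n}{4A\,2^dN}\ge16AZ.$$

In particular, $K\le s_d/128$. Set

$$T=\Big\lfloor\frac{ms_0}{256K}\Big\rfloor.$$

Since $s_0\ge n/(4A)$, we have $T\ge\lfloor c_0Mn/K\rfloor$ for a small absolute constant $c_0$. We also have $T+1\le n^2$ and $4N^2\le n$.

*Exceptional events.* Fix the seed and an advice string. The event that $x_k$ is tested at stage $t$, and the point $x_k$ on that event, are determined by the secrets known at stage $t$. They are therefore independent of the signs of the nodes pending at that stage. By Lemma 2(a), the probability that some pending node is not idle at some test is at most

$$(T+1)\cdot N\cdot2N\cdot2e^{-s_d/A}\le n^3e^{-16Z}.$$

By Lemma 4, the probability that some node is solved early is at most $2Ne^{-s_d}\le ne^{-16Z}$. We sum over all $2^D$ advice strings and use $n\le e^Z$. With probability at least

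$$1-2e^{-12Z}\ge1-e^{-\sqrt n},$$

neither event occurs for any advice string. We assume this from now on.

*No overflow.* Suppose that a simulated run overflows. By Lemma 3, each leaf $t\le N/2$ belongs to the subtree of a node that is solved during its period. Among these nodes, keep those that have no proper ancestor among them. Their periods are disjoint, and their subtrees contain at least half of the leaves.

None of these nodes is solved early. By (5), such a node of depth $i$ therefore has more than

$$\frac{s_{i-1}}{128K}=\frac{ms_0}{128K}\cdot\frac1{N_i}$$

answers in its period. Its subtree contains a fraction $1/N_i$ of the leaves. Summing over the nodes gives more than $ms_0/(256K)\ge T$ answers, which is a contradiction.

*Conclusion.* Each of $x_0,\ldots,x_T$ is thus covered at a stage $t\le N/2$ at which all pending nodes are idle. By Lemma 2(b) and induction on $k$, the simulated run coincides with the true run on $f$. The rightmost $m/2$ nodes of depth one are pending at all these stages, so (10) holds at every $x_k$. With $R_0=4\rho\sqrt n$, Lemma 1 gives

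$$f(x_k)-f^\star\ge\frac{L_0R_0^2}{2^{16}L_0\rho}>\frac{L_0R_0^2}{M},\qquad \|\nabla f(x_k)\|^2\ge\frac{L_0\varepsilon_0}{2^{13}L_0\rho}>\frac{L_0\varepsilon_0}{M}.$$

The probability bound holds for every seed. By Fubini's theorem, there is a fixed value of the secrets for which it holds over the random seed.

Finally, let $\gamma=R/R_0$. The map $f\mapsto(L/L_0)\gamma^2f(\cdot/\gamma)$ takes $\mathcal{F}(L_0,R_0)$ to $\mathcal{F}(L,R)$. It preserves the ranking of gradient entries and the targets (1) and (2). Applying the argument above to the correspondingly rescaled method proves the theorem for all $L$ and $R$. ∎
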